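\documentclass[a4paper, 12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\toP}{\xrightarrow{\mathbb{P}}}
\newcommand{\tod}{\xrightarrow{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Diffusivity estimation by energy balance]{Diffusivity Estimation by Energy Balance: A Short Proof and Application to Activator-Inhibitor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given for the theorem of Pasemann, Flemming, Alonso, Beta and Stannat on spectral estimation of the diffusivity in a semilinear stochastic heat equation with unknown reaction parameters. As in their work, the solution is assumed to be as regular as in the linear case, the reaction term to be of lower order, and the reaction estimates to be bounded in probability. It\^o's formula expresses the denominator of the estimation error through terms that already occur in its numerator. This replaces the comparison with the linear equation, the Gaussian moment computations and the law of large numbers. The original statement needs two corrections, concerning the asymptotic variance and the rate for small values of the contrast parameter. We prove the corrected statement and show that both corrections are necessary. The result is applied to the stochastic FitzHugh--Nagumo system in dimensions one and two.
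\end{abstract}

\maketitle

\section{Introduction}

This paper gives a simpler proof of the main theorem of \cite{PFABS21} (Theorem 5 there). The theorem concerns a field $X$ that is observed on a fixed time interval $[0,T]$ and evolves according to
\begin{align}\label{eq:Intro}
	\dd X_t=\big(\theta_0\Delta X_t+F_{\theta_1,\dots,\theta_K}(X)\big)\dd t+\sigma(-\Delta)^{-\gamma}\dd W_t .
\end{align}
The motivating example is an activator-inhibitor model for actin waves in cells. The diffusivity $\theta_0$ and the reaction parameters are estimated jointly from the likelihood of the first $N$ Fourier modes, which are weighted according to a contrast parameter $\alpha$. Under regularity conditions on $X$ and $F$, and provided that the reaction estimates are bounded in probability, the theorem describes the error $\hat\theta^N_0-\theta_0$ as $N\to\infty$.

Our argument can be summarized in two identities. The first is the usual error decomposition
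\begin{align}\label{eq:IntroError}
	I_N\,(\hat\theta_0^N-\theta_0)=\hat R_N-R_N-M_N .
\end{align}
Here $I_N$ is a weighted energy of the first $N$ modes, $R_N$ and $\hat R_N$ come from the true and the fitted reaction term, and $M_N$ is a stochastic integral. Upper bounds for the right-hand side follow directly from the hypotheses. The difficulty is to find the exact growth of $I_N$. For this we use a second identity, which is It\^o's formula:
\begin{align}\label{eq:IntroEnergy}
	2\theta_0I_N=S_N-E_N+2R_N+2M_N .
\end{align}
The term $S_N$ is an explicit deterministic sum, $E_N$ is a boundary term, and $R_N$, $M_N$ are the same as in \eqref{eq:IntroError}. So the upper bounds for the numerator also determine the denominator. All of them are instances of one Cauchy--Schwarz inequality.

The statement in \cite{PFABS21} cannot be proved exactly as printed. Its asymptotic variance contains a wrong power of the Weyl constant unless $\alpha=\gamma$, and its rates fail for small $\alpha$, already when $F=0$. Theorem \ref{thm:Main} below assumes no more than the original and covers the whole original range of $\alpha$. It yields each printed assertion for all parameter values for which that assertion is not refuted by the case $F=0$; see Section \ref{sec:Sharp}.

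Spectral estimation for stochastic partial differential equations goes back to \cite{HKR93, HR95}, and \cite{Cia18} is a survey. For nonlinear equations, the growth of $I_N$ has been obtained by the splitting method of \cite{CGH11}, extended in \cite{PS20}. One subtracts the solution of the linear equation, shows that the remainder is smoother, computes means and variances for the Ornstein--Uhlenbeck modes, applies a law of large numbers, and transfers the result back to $X$. The proof in \cite{PFABS21} takes this route through its Lemma 2, Proposition 3 and Lemma 4, the last of which refers to \cite[Proposition 4.6]{PS20}. None of these steps occurs in our proof of Theorem \ref{thm:Main}. We keep from these works the decomposition \eqref{eq:IntroError}, the spectral bound on the reaction terms and the use of the martingale central limit theorem. It\^o's formula also appears in \cite[(1.5)]{CGH11} and \cite[(15)]{PS20}, where it serves to write the estimator without a stochastic integral. The closest precedent for our use of it is \cite{NS24}, where the time-averaged dissipation of a Navier--Stokes flow is read off from the energy balance as $T\to\infty$. What we add is that a weighted and truncated balance does the same for fixed $T$ and $N\to\infty$, and that a second choice of weight gives the asymptotic variance.

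Section \ref{sec:Model} fixes the setting, and Section \ref{sec:General} contains the complete proof of the main theorem. The remaining parts are not needed for that proof. Section \ref{sec:Sharp} justifies the corrections. Sections \ref{sec:Linear} and \ref{sec:Application} treat linearly parametrized reaction terms and the activator-inhibitor model, with two proofs placed in the appendix.

\section{Maximum Likelihood Estimation and the Energy Balance}

\subsection{The Model and Basic Tools}\label{sec:Model}

Let $\mathcal D\subset\R^d$, $d\geq1$, be a box with periodic boundary conditions, and let $H$ be the space of functions in $L^2(\mathcal D)$ with mean zero. Let $(\Phi_k)_{k\geq1}$ be an orthonormal basis of $H$ with $-\Delta\Phi_k=\lambda_k\Phi_k$ and $0<\lambda_1\leq\lambda_2\leq\dots$. By Weyl's law, $\lambda_k\sim\Lambda k^{2/d}$ for some $\Lambda>0$, where $\sim$ means that the ratio tends to one. In terms of Fourier coefficients, the inner product and norm of $H^s$, $s\in\R$, are
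\begin{align*}
	\langle u,v\rangle_s=\sum_{k\geq1}\lambda_k^su_kv_k,\qquad |u|_s^2=\langle u,u\rangle_s .
\end{align*}
We write $P_N$ for the projection onto the first $N$ modes and $X^N=P_NX$.

Fix $\theta_0,\sigma,T>0$ and $\gamma>d/4$. The reaction parameter $\vartheta$ ranges over a closed subset of $\R^K$, $K\geq0$, and its true value is $\theta_{1:K}$. We abbreviate $F_\vartheta(t)=F_\vartheta(X)(t)$. How this process depends on $X$ will not matter; it only has to be progressively measurable, and jointly measurable in $\vartheta$. Equation \eqref{eq:Intro} means that the Fourier coefficients $x_k$ of $X$ are continuous adapted processes with
\begin{align}\label{eq:Modes}
	\dd x_k=\big(-\theta_0\lambda_kx_k+(F_{\theta_{1:K}})_k\big)\dd t+\sigma\lambda_k^{-\gamma}\dd w_k ,
\end{align}
where the $w_k$ are independent Brownian motions. Put $s^*=2\gamma+1-d/2$. Our regularity condition depends on a number $\eta>0$:

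\begin{itemize}
	\item[$(R_\eta)$] For every $s<s^*$ there are a finite random variable $\xi_s$ and a function $c_s$, bounded on bounded sets, such that almost surely, for all $\vartheta$,
	\begin{align*}
		\sup_{t\leq T}|X_t|_s\leq\xi_s,\qquad \sup_{t\leq T}|F_\vartheta(t)|_{s-2+\eta}\leq c_s(\vartheta)\,\xi_s .
	\end{align*}
\end{itemize}

This is implied by the hypotheses $(A_s)$ and $(F_{s,\eta})$ of \cite[Theorem 5]{PFABS21}. They require, for all $s$ in an interval $[s_0,s^*)$, that $\sup_t|X_t|_s$ has moments of every order, and that
\begin{align*}
	\sup_{t\leq T}|F_\vartheta(Y)(t)|_{s-2+\eta+\epsilon}\leq c(\vartheta)\Big(1+\sup_{t\leq T}|Y_t|_s\Big)^b,\qquad Y\in C(0,T;H^s),
\end{align*}
for some $\epsilon,b>0$ and a continuous function $c$. We may take $Y=X$, because a path with continuous modes that is bounded in $H^{s'}$ for some $s'>s$ is continuous in $H^s$. The bounds for $s<s_0$ follow from those for $s_0$.

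Besides It\^o's formula we use two standard tools. The first is the inequality
\begin{align}\label{eq:CS}
	|\langle P_Nu,v\rangle_q|\leq C N^{(2q-s_1-s_2)^+/d}\,|u|_{s_1}|v|_{s_2},\qquad q,s_1,s_2\in\R,
\end{align}
where $x^+=\max(x,0)$ and $C$ does not depend on $N,u,v$. To obtain it, take the factor $\max_{k\leq N}\lambda_k^{q-(s_1+s_2)/2}$ out of the sum and apply the Cauchy--Schwarz inequality.

The second is the martingale central limit theorem. For each $N$, let $Z_N$ and $[Z_N]$ be the value and the quadratic variation at time $T$ of a continuous local martingale starting at zero. Then, for a constant $v\geq0$,
\begin{align}\label{eq:CLT}
	[Z_N]\toP v\quad\Longrightarrow\quad Z_N\tod\mathcal N(0,v).
\end{align}
For $v=0$ the conclusion reads $Z_N\toP0$. Indeed, the Dambis--Dubins--Schwarz theorem \cite[Chapter V, \S1]{RY99} gives $Z_N=\beta_N([Z_N])$ with Brownian motions $\beta_N$ on an enlarged probability space, and $\beta_N([Z_N])-\beta_N(v)\toP0$ by continuity of Brownian paths. The same representation shows that $Z_N$ is bounded in probability whenever $[Z_N]$ is.

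\subsection{Statistical Inference: General Reaction Terms}\label{sec:General}

For $\alpha\in\R$ and a process $G$, set
\begin{align*}
	I_N=I_N(\alpha)=\int_0^T|X^N_t|_{2+2\alpha}^2\,\dd t,\qquad R_N(G)=\int_0^T\langle X^N_t,G(t)\rangle_{1+2\alpha}\,\dd t .
\end{align*}
Of the $K+1$ likelihood equations that define the estimator $(\hat\theta^N_0,\hat\theta^N_{1:K})$ in \cite{PFABS21}, we need only the first:
\begin{align}\label{eq:MLE}
	\hat\theta^N_0\,I_N=-\int_0^T\langle X^N_t,\dd X^N_t\rangle_{1+2\alpha}+R_N\big(F_{\hat\theta^N_{1:K}}\big).
\end{align}
Write $\hat R_N$ for the last term, and put $R_N=R_N(F_{\theta_{1:K}})$ and
\begin{gather*}
	M_N=\sigma\sum_{k\leq N}\lambda_k^{1+2\alpha-\gamma}\int_0^Tx_k\,\dd w_k,\qquad S_N=\sigma^2T\sum_{k\leq N}\lambda_k^{1+2\alpha-2\gamma},\\
	E_N=|X^N_T|_{1+2\alpha}^2-|X^N_0|_{1+2\alpha}^2 .
\end{gather*}
We evaluate the stochastic integral in \eqref{eq:MLE} in two ways, by the dynamics \eqref{eq:Modes} and by It\^o's formula for $x_k^2$:
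\begin{align*}
	-\theta_0I_N+R_N+M_N=\int_0^T\langle X^N_t,\dd X^N_t\rangle_{1+2\alpha}=\tfrac12(E_N-S_N).
\end{align*}
Inserting the left expression into \eqref{eq:MLE} gives \eqref{eq:IntroError}, and equating the two outer expressions gives \eqref{eq:IntroEnergy}. Note also that
\begin{align}\label{eq:Bracket}
	[M_N]=\sigma^2I_N(2\alpha-\gamma).
\end{align}

The relevant exponents are
\begin{align*}
	p=p(\alpha)=\frac{4\alpha-4\gamma+d+2}{d}=\frac{4+4\alpha-2s^*}{d},\qquad \kappa=\frac12+\frac1d .
\end{align*}
They satisfy $p(2\alpha-\gamma)=2(p-\kappa)$. The standing condition $\alpha>\gamma-d/4-1/2$ of \cite{PFABS21} says that $p>0$. We write $Z_N\preceq N^\rho$ if $N^{-r}Z_N\toP0$ for every $r>\rho$.

\begin{lemma}\label{lem:Growth}
	Let $(R_\eta)$ hold and $p>0$. For every random sequence $(\vartheta_N)$ of reaction parameters that is bounded in probability,
	\begin{align}\label{eq:Bounds}
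		E_N\preceq N^{(p-2/d)^+},\qquad R_N(F_{\vartheta_N})\preceq N^{(p-\eta/d)^+},\qquad M_N\preceq N^{(p-\kappa)^+}.
	\end{align}
	Moreover,
	\begin{align}\label{eq:Growth}
		N^{-p}I_N(\alpha)\toP C_\alpha:=\frac{\sigma^2T\Lambda^{1+2\alpha-2\gamma}}{2\theta_0\,p(\alpha)} .
	\end{align}
\end{lemma}

\begin{proof}
	Let $\delta>0$ and $s=s^*-\delta$. Apply \eqref{eq:CS} at each time, with the following indices:
	\begin{align*}
		\begin{array}{c|c|c|c|c}
			& q & s_1 & s_2 & (2q-s_1-s_2)/d\\ \hline
			E_N & 1+2\alpha & s & s & p-2/d+2\delta/d\\
			R_N(F_{\vartheta_N}) & 1+2\alpha & s & s-2+\eta & p-\eta/d+2\delta/d\\
			{[M_N]} & 2+4\alpha-2\gamma & s & s & 2(p-\kappa)+2\delta/d
		\end{array}
	\end{align*}
	By $(R_\eta)$, the suprema in time of the resulting norms are bounded in probability. Since $\delta$ is arbitrary, we get the first two bounds in \eqref{eq:Bounds} and $[M_N]\preceq N^{2(p-\kappa)^+}$. The third bound follows from \eqref{eq:CLT} with $v=0$, applied to $N^{-r}M_N$.

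	All three exponents in \eqref{eq:Bounds} are smaller than $p$. Hence \eqref{eq:IntroEnergy} shows that $N^{-p}(2\theta_0I_N-S_N)\toP0$. Finally, $\lambda_k^{1+2\alpha-2\gamma}\sim\Lambda^{1+2\alpha-2\gamma}k^{p-1}$, so that $S_N\sim2\theta_0C_\alpha N^p$.
\end{proof}

\begin{theorem}\label{thm:Main}
	Let $(R_\eta)$ hold for some $\eta>0$, and let $\alpha>\gamma-d/4-1/2$. Let $(\hat\theta^N_0,\hat\theta^N_{1:K})_{N\geq N_0}$ be random variables satisfying \eqref{eq:MLE}, with $\hat\theta^N_{1:K}$ bounded in probability. Then:
	\begin{enumerate}
		\item $\hat\theta^N_0\toP\theta_0$.
		\item $N^r(\hat\theta^N_0-\theta_0)\toP0$ for every $r<\min(\eta/d,\kappa,p)$.
		\item If $\eta>1+d/2$ and $p>\kappa$, that is, $\alpha>\gamma-(d+2)/8$, then
		\begin{align*}
			N^{\frac12+\frac1d}(\hat\theta^N_0-\theta_0)\tod\mathcal N(0,\Sigma),\qquad
			\Sigma=\frac{2\theta_0(4\alpha-4\gamma+d+2)^2}{Td\Lambda\,(8\alpha-8\gamma+d+2)} .
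		\end{align*}
	\end{enumerate}
\end{theorem}

\begin{proof}
	By \eqref{eq:Growth}, $I_N>0$ with probability tending to one, and we may divide \eqref{eq:IntroError} by $I_N$. Lemma \ref{lem:Growth} gives
	\begin{align*}
		\frac{\hat R_N-R_N}{I_N}\preceq N^{-\min(p,\eta/d)},\qquad \frac{M_N}{I_N}\preceq N^{-\min(p,\kappa)} .
	\end{align*}
	This proves (2), and (1) is the case $r=0$.

	In (3) we have $\min(p,\eta/d)>\kappa$, so the first fraction still tends to zero after multiplication by $N^\kappa$. Since $p(2\alpha-\gamma)=2(p-\kappa)>0$, we can use \eqref{eq:Growth} with $2\alpha-\gamma$ in place of $\alpha$. By \eqref{eq:Bracket}, this gives $[N^{\kappa-p}M_N]\toP\sigma^2C_{2\alpha-\gamma}$. By \eqref{eq:CLT} and Slutsky's lemma, $-N^\kappa M_N/I_N$ converges in distribution to a centered normal law with variance
	\begin{equation*}
		\frac{\sigma^2C_{2\alpha-\gamma}}{C_\alpha^2}=\frac{\theta_0\,p^2}{T\Lambda\,(p-\kappa)}=\Sigma .\qedhere
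	\end{equation*}
\end{proof}

\subsection{Comparison with the Original Statement}\label{sec:Sharp}

For every $p>0$, \cite[Theorem 5]{PFABS21} asserts consistency, all rates $r<\eta/d$ if $\eta\leq1+d/2$, and asymptotic normality with rate $N^\kappa$ and variance $\Lambda^{2\gamma-2\alpha}\Sigma$ if $\eta>1+d/2$. For the maximum likelihood weight $\alpha=\gamma$ we have $p=2\kappa$, and Theorem \ref{thm:Main} gives all of this unchanged. For other $\alpha$ there are two differences.

The first is the factor $\Lambda^{2\gamma-2\alpha}$. It is an arithmetical slip: the proof in \cite{PFABS21} also arrives at $C_{2\alpha-\gamma}/C_\alpha^2$ (with $\sigma=1$), which equals $\Sigma$.

The second is that we obtain all rates $r<\eta/d$ only if $p\geq\eta/d$, and normality only if $p>\kappa$. For $p\leq\kappa$ the printed variance is negative or undefined. The condition $p>\kappa$ is present, for $d=2$, in \cite[Theorem 1.1]{CGH11}. To see that neither restriction can be dropped, consider the stochastic convolution
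\begin{align}\label{eq:Convolution}
	\overline X_t=\sigma\int_0^te^{(t-r)\theta_0\Delta}(-\Delta)^{-\gamma}\dd W_r .
\end{align}
It is classical that for every $s<s^*$ its paths are continuous in $H^s$ and $\sup_{t\leq T}|\overline X_t|_s$ has all moments \cite[Chapter 5]{DPZ14}. Thus the model with $K=0$, $F=0$ and $X_0=0$ satisfies the hypotheses of \cite[Theorem 5]{PFABS21} for every $\eta>0$.

\begin{proposition}\label{prop:Sharp}
	Let $K=0$, $F=0$ and $X_0=0$.
	\begin{enumerate}
		\item If $0<p<\kappa$, then $N^p(\hat\theta^N_0-\theta_0)$ converges in probability to a random variable that is not almost surely zero.
		\item If $p=\kappa$, then $N^\kappa(\log N)^{-1/2}(\hat\theta^N_0-\theta_0)$ has a nondegenerate normal limit.
	\end{enumerate}
\end{proposition}

\begin{proof}
	Here $\hat\theta^N_0-\theta_0=-M_N/I_N$. The $x_k$ are independent centered Gaussian processes with
	$\E x_k(t)^2=\sigma^2\lambda_k^{-1-2\gamma}(1-e^{-2\theta_0\lambda_kt})/(2\theta_0)$.
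	So the summands $\zeta_k$ of $M_N$ are independent and centered, and $\E\zeta_k^2\sim c\,k^{2(p-\kappa)-1}$ with $c>0$. If $p<\kappa$, then $M_N$ converges in $L^2$ to a limit with positive variance. If $p=\kappa$, then $\E M_N^2\sim c\log N$, while $\E\zeta_k^4\leq Ck^{-2}$ by the Burkholder--Davis--Gundy inequality. Lyapunov's theorem gives $M_N/\sqrt{\log N}\tod\mathcal N(0,c)$. Both claims now follow from \eqref{eq:Growth}.
\end{proof}

Consequently, the printed rate fails at $r=p$ whenever $p<\eta/d\leq\kappa$, and $N^\kappa(\hat\theta^N_0-\theta_0)$ need not be bounded in probability when $p\leq\kappa$.

\subsection{Statistical Inference: Linear Parametrization}\label{sec:Linear}

Now let $F_\vartheta=\overline F+\sum_{i=1}^K\vartheta_iF_i$ with $\vartheta\in\R^K$. With $F_0=\Delta X$, the full system of likelihood equations is
\begin{align}\label{eq:LinearMLE}
	\int_0^T\Big\langle P_NF_i,\ \dd X^N_t-P_N\big(\hat\theta^N_0\Delta X_t+F_{\hat\theta^N_{1:K}}\big)\dd t\Big\rangle_{2\alpha}=0,\quad i=0,\dots,K.
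\end{align}
The equation for $i=0$ is \eqref{eq:MLE}. The next result removes the assumption on the reaction estimates, and it contains \cite[Proposition 6]{PFABS21}. We use the observation from that paper that $\Delta X^N$ becomes orthogonal to $F_1,\dots,F_K$, but eliminate one unknown instead of estimating determinants.

\begin{proposition}\label{prop:Linear}
	Let $(R_\eta)$ hold, let $\gamma-d/4-1/2<\alpha\leq\gamma$, and suppose that $F_1,\dots,F_K\in L^2(0,T;H^{2\alpha})$ almost surely. Then \eqref{eq:LinearMLE} is almost surely solvable, and assertions (1)--(3) of Theorem \ref{thm:Main} hold for every measurable choice of solutions. If $F_1,\dots,F_K$ are almost surely linearly independent in that space, then $\hat\theta^N_{1:K}$ is bounded in probability.
\end{proposition}

\begin{proof}
	Let $G_N$ and $G$ be the Gram matrices of $(P_NF_i)_{i=1}^K$ and $(F_i)_{i=1}^K$ in $L^2(0,T;H^{2\alpha})$, whose norm we denote by $\|\cdot\|$. Then $G_N\to G$. Define vectors $\rho_N,m_N\in\R^K$ by
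	\begin{align*}
		\rho_{N,i}=R_N(F_i),\qquad m_{N,i}=\sigma\sum_{k\leq N}\lambda_k^{2\alpha-\gamma}\int_0^T(F_i)_k\,\dd w_k .
	\end{align*}
	By \eqref{eq:Modes}, the system \eqref{eq:LinearMLE} is equivalent to
	\begin{align}\label{eq:System}
		I_Ne_0-\rho_N^\top e=-M_N,\qquad -\rho_Ne_0+G_Ne=m_N
	\end{align}
	for the errors $e_0=\hat\theta^N_0-\theta_0$ and $e=\hat\theta^N_{1:K}-\theta_{1:K}$. On $\{I_N>0\}$, eliminating $e_0$ gives
	\begin{align}\label{eq:Schur}
		\big(G_N-\rho_N\rho_N^\top/I_N\big)\,e=m_N-\rho_NM_N/I_N .
	\end{align}
	For $n\leq N$ we have $|\rho_{N,i}|\leq|\rho_{n,i}|+I_N^{1/2}\|F_i-P_nF_i\|$. As $I_N$ increases to infinity by \eqref{eq:Growth}, it follows that $\rho_N/I_N^{1/2}\to0$ almost surely. Since $\alpha\leq\gamma$, we also have $[M_N]\leq CI_N$ and $[m_{N,i}]\leq C\|F_i\|^2$. Thus $N^{-p/2}M_N$, $M_N/I_N^{1/2}$ and $m_N$ are bounded in probability, and \eqref{eq:Schur} takes the form
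	\begin{align}\label{eq:Tight}
		(G+o_{\mathbb P}(1))\,e=O_{\mathbb P}(1).
	\end{align}
	If $G$ is almost surely invertible, then $e$ is bounded in probability and Theorem \ref{thm:Main} applies. In general, replace $e$ by its orthogonal projection onto $(\ker G)^\perp$. This changes neither $\hat\theta^N_0$ nor, for almost every $t$, the fitted reaction term, so \eqref{eq:LinearMLE} and \eqref{eq:Tight} remain true. Since $G$ is invertible on $(\ker G)^\perp$, the new $e$ is bounded in probability, and Theorem \ref{thm:Main} applies again.

	For solvability we use the method of mixtures \cite{RS70}. Let $\mu=(-M_N,m_N)$ and let $Q$ be its matrix of quadratic covariations. Both $Q$ and the matrix of \eqref{eq:System} are Gram matrices of $(P_NF_i)_{i=0}^K$, for equivalent inner products, so they have the same kernel. We therefore have to show $\mu\perp\ker Q$. For each $c\in\R^{K+1}$, the exponential supermartingale gives $\E\exp(c^\top\mu-c^\top Qc/2)\leq1$. Hence, almost surely,
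	\begin{align*}
		\int_{\R^{K+1}}\exp\big(c^\top\mu-c^\top Qc/2\big)(1+|c|)^{-K-2}\,\dd c<\infty .
	\end{align*}
	If $Qv=0$ and $v^\top\mu>0$ for some $v$, the integral over the unit ball centered at $nv$ would tend to infinity with $n$, which is impossible.
\end{proof}

\section{Application to Activator-Inhibitor Models}\label{sec:Application}

Let $d\leq2$ and $\gamma>d/4$. The FitzHugh--Nagumo type system studied in \cite{PFABS21} is
\begin{equation}\label{eq:FHN}
\begin{aligned}
	\dd U_t&=\big(D_U\Delta U_t+k_1f(|U_t|_{L^2},U_t)-k_2V_t\big)\dd t+\sigma(-\Delta)^{-\gamma}\dd W_t,\\
	\dd V_t&=\big(D_V\Delta V_t+\epsilon(bU_t-V_t)\big)\dd t,
\end{aligned}
\end{equation}
with $f(x,u)=u(u_0-u)(u-a(x)u_0)$. The constants are positive, $a\in C^1_b(\R)$, $U_0$ is smooth and $V_0=0$. Since the reaction does not preserve the spatial mean, we solve the system in the periodic Sobolev spaces $\mathcal H^s=\R\oplus H^s$.

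\begin{proposition}\label{prop:WellPosed}
	System \eqref{eq:FHN} has a unique solution whose components have paths in $C(0,T;L^2)\cap L^2(0,T;\mathcal H^1)$. Almost surely, $U,V\in C(0,T;\mathcal H^s)$ for all $s<s^*$.
\end{proposition}

A pathwise proof is given in Appendix \ref{app:WellPosed}. Let $X$ be the mean-free part of $U$. For a fixed $\bar a>0$, let $F_1,F_2,F_3$ be the mean-free parts of
\begin{align*}
	-\frac{a(|U_t|_{L^2})}{\bar a}U_t(u_0-U_t),\qquad U_t^2(u_0-U_t),\qquad -\int_0^te^{(t-r)(D_V\Delta-\epsilon)}U_r\,\dd r .
\end{align*}
The last expression equals $-V_t/(\epsilon b)$. We are then in the setting of Section \ref{sec:Linear}, with $\overline F=0$, $\theta_0=D_U$ and $\theta_{1:3}=(k_1u_0\bar a,\,k_1,\,k_2\epsilon b)$.

\begin{theorem}\label{thm:FHN}
	In the model \eqref{eq:FHN} and in each of the following cases, \eqref{eq:LinearMLE} is almost surely solvable, and $\hat\theta^N_0$ is consistent for $D_U$ for every measurable choice of solutions.
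	\begin{enumerate}
		\item Let $d=1$ and $\gamma-3/4<\alpha\leq\gamma$. Then $N^r(\hat\theta^N_0-D_U)\toP0$ for $r<\min(3/2,\,4\alpha-4\gamma+3)$. If $\alpha>\gamma-3/8$, then $N^{3/2}(\hat\theta^N_0-D_U)\tod\mathcal N(0,\Sigma)$.
		\item Let $d=2$ and $\gamma-1<\alpha<\gamma$. Then $N^r(\hat\theta^N_0-D_U)\toP0$ for $r<\min(1,\,2\alpha-2\gamma+2)$. If $\alpha\geq\gamma-1/2$, this covers every $r<1$.
	\end{enumerate}
\end{theorem}

\begin{proof}
	We have $s^*>1$, and $\mathcal H^s$ is an algebra for $s>1$. By Proposition \ref{prop:WellPosed}, the processes $X,F_1,F_2,F_3$ lie in $C(0,T;H^s)$ for all $s<s^*$. Hence $(R_2)$ holds. In both cases $\alpha\leq\gamma$ and $2\alpha<s^*$, so Proposition \ref{prop:Linear} applies.
\end{proof}

This is \cite[Theorem 7]{PFABS21} with the corrections from Section \ref{sec:Sharp}, which are needed here as well. For $d=1$ and $\alpha\leq\gamma-3/8$, the printed variance is negative or undefined. For $d=2$ and $\alpha<\gamma-1/2$, Appendix \ref{app:Counter} shows that the printed claim of all rates $r<1$ is false.

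\section{Discussion and Further Research}

The growth of $I_N$ expresses a balance. The noise feeds the weighted energy $S_N$ into the first $N$ modes, and to leading order diffusion removes all of it, because the reaction term and the stored energy are too regular to contribute. This is why Theorem \ref{thm:Main} needs only pathwise upper bounds, with no moments of $X$ and no Gaussian reference process. In our proofs of the positive results, the stochastic convolution is used only to verify the regularity hypothesis in a concrete model.

We have not determined the limit law at the threshold $\eta=1+d/2$, which is the situation of the activator-inhibitor model in the plane. There our bounds for the reaction terms and for the martingale have the same exponent, so finer information on $\hat R_N-R_N$ would be required.

\appendix

\section{Additional Proofs}

\subsection{Proof of Proposition \ref{prop:WellPosed}}\label{app:WellPosed}

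We follow the standard pathwise method for additive noise, cf.\ \cite[Chapter 7]{DPZ14}. Fix $1<s<s^*$ and a path $\overline X\in C(0,T;H^s)$ of \eqref{eq:Convolution}, with $\theta_0=D_U$. Constants may depend on this path and on $U_0$. The space $\mathcal H^s$ embeds into $C(\mathcal D)$, and
\begin{align}\label{eq:Moser}
	|uv|_{\mathcal H^s}\leq C\big(|u|_\infty|v|_{\mathcal H^s}+|u|_{\mathcal H^s}|v|_\infty\big).
\end{align}
This is \cite[Lemma A.8]{Tao06}, transferred to periodic functions by a smooth cutoff. Hence the reaction terms are Lipschitz on bounded subsets of $\mathcal H^s\times\mathcal H^s$. Picard iteration in the mild formulation gives a local solution, adapted and continuous in that space, which extends as long as its norm stays bounded. By \eqref{eq:Moser},
\begin{align*}
	|f(x,u)|_{\mathcal H^s}\leq C(1+|u|_\infty^2)\,|u|_{\mathcal H^s}
\end{align*}
uniformly in $x$. By Gronwall's lemma, the solution therefore exists on $[0,T]$ once $|U_t|_\infty$ is bounded a priori.

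The function $Y=U-\overline X$ satisfies
\begin{align*}
	\partial_tY=D_U\Delta Y+k_1f(|U|_{L^2},Y+\overline X)-k_2V .
\end{align*}
On compact subintervals of the interval of existence, the forcing is continuous in $L^2$, so $\partial_tY$ and $\Delta Y$ are square integrable. The cubic $f(x,\cdot)$ has leading coefficient $-1$ and bounded coefficients. Thus $\operatorname{sign}(y)\,k_1f(x,y+z)\leq C_0$ for some $C_0\geq0$, all $x,y\in\R$ and all $|z|\leq\sup_t|\overline X_t|_\infty$. Put
\begin{align*}
	h(t)=|U_0|_\infty+\int_0^t\big(C_0+k_2|V_r|_\infty\big)\dd r .
\end{align*}
Testing the equation for $\pm Y-h$ with $(\pm Y-h)^+$ shows that $|(\pm Y-h)^+|_{L^2}^2$ is nonincreasing. It vanishes at time zero, so $|Y_t|_\infty\leq h(t)$. Since also $|V_t|_\infty\leq\epsilon b\int_0^t|U_r|_\infty\dd r$, Gronwall's lemma bounds $|U_t|_\infty$.

Let $(U',V')$ be another solution with paths in $C(0,T;L^2)\cap L^2(0,T;\mathcal H^1)$. For $d\leq2$ this space embeds into $L^4([0,T]\times\mathcal D)$, so the equation for the difference, which contains no noise, may be tested with the difference itself. The derivative $\partial_uf$ is bounded from above, and $\partial_xf(x,U)$ is bounded because $U$ is. Adding and subtracting $f(|U'|_{L^2},U)$, we find
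\begin{align*}
	\big\langle f(|U'|_{L^2},U')-f(|U|_{L^2},U),\,U'-U\big\rangle_{L^2}\leq C|U'-U|_{L^2}^2 .
\end{align*}
The other terms are linear, and Gronwall's lemma gives $(U',V')=(U,V)$. In particular, the solution does not depend on the choice of $s$. \qed

\subsection{Necessity of the Restriction in Theorem \ref{thm:FHN} (2)}\label{app:Counter}

Let $d=2$ and $\gamma-1<\alpha<\gamma-1/2$, so that $0<p<1$. Take $a\equiv\bar a=1/2$ and a deterministic, smooth, nonconstant $U_0$. We show that for some $T\in[1,2]$, the sequence $N^p(\hat\theta^N_0-D_U)$ does not tend to zero in probability. The notation is that of Section \ref{sec:Linear}.

First, $G$ is invertible for every $T>0$. Indeed, suppose $\sum_{i=1}^3c_iF_i=0$ on $[0,T]$. At time zero, this makes the polynomial $(c_2u-c_1)u(u_0-u)$ constant on the range of $U_0$, so $c_1=c_2=0$. Then $c_3=0$, because $\partial_tF_3(0)=-X_0\neq0$.

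The numbers $1+2\alpha$ and $2+4\alpha-2\gamma$ are smaller than $s^*=2\gamma$. Hence $\rho_N,m_N,M_N$ converge in probability to the corresponding expressions $\rho,m,M$ with $N=\infty$. By \eqref{eq:Growth}, \eqref{eq:System} and \eqref{eq:Schur},
\begin{align*}
	C_\alpha N^p(\hat\theta^N_0-D_U)\toP\Xi:=g^\top m-M,\qquad g=G^{-1}\rho .
\end{align*}
As functions of $T\in[1,2]$, $m$ and $M$ are continuous local martingales, and $g$ is adapted and continuously differentiable. Suppose that $\Xi=0$ almost surely for every such $T$. By continuity $\Xi$ vanishes identically, and so does its quadratic variation
\begin{align*}
	\sigma^2\int_1^2\Big|\Delta X_t+\sum_{i=1}^3g_i(t)F_i(t)\Big|_{4\alpha-2\gamma}^2\dd t .
\end{align*}
As the $F_i$ are continuous in $H^{2\alpha}$, this forces $\int_1^2|X_t|_{2+2\alpha}^2\dd t<\infty$. But \eqref{eq:Growth}, applied with $T=1$ and $T=2$, shows that this integral is infinite. \qed

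\end{document}
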